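# The price of an empirical measure for incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract:** With complete data, one estimator, the empirical measure, is root-$n$ accurate for every set. We show that when a component is missing at random there may be no such estimator, whether based on weighting or on imputation, even though each set on its own can be estimated at the root-$n$ rate. Suppose that the probability of response is an $\alpha$-smooth function of $m<2\alpha$ unknown linear combinations of $d$ covariates. Then a root-$n$ empirical measure exists if $d<2\alpha$ and does not exist if $d>2\alpha$. For $d>2\alpha+m$ the exact minimax rate is $(\sqrt{\log n}/n)^{2\alpha/(4\alpha+m)}$. For a high-dimensional logistic mechanism with least-squares rate $r$, one set costs $n^{-1/2}+r^2$, but the best empirical measure has error of exact order $r$. We also find, up to logarithms, how the error moves between these extremes with the Vapnik–Chervonenkis dimension of the sets to be served.

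**AMS subject classifications:** Primary 62D10, 62C20; secondary 62G05, 62H30.

**Keywords and phrases:** Missing at random, empirical measure, Vapnik–Chervonenkis, minimax rate, imputation.

## 1. Introduction

Let $X=(Y,Z)$ have law $\mu$. The vector $Y\in[-1,1]^d$ is recorded for every unit, and the Euclidean vector $Z$ only when an indicator $\delta$ equals one. The data are $n$ independent copies of $(Y,\delta,\delta Z)$. We assume missingness at random,

$$P\{\delta=1\mid Y,Z\}=p(Y),\qquad p\in\mathcal P, \tag{1}$$

where $\mathcal P$ is a known class of functions with values in $[1/4,1]$. Nothing is assumed about $\mu$.

If $p$ is known, one can use $\bar\mu_n(A)=n^{-1}\sum_i\delta_iI\{X_i\in A\}/p(Y_i)$. Chenouri, Mojirsheibani and Montazeri (2009, Theorem 3) showed that it obeys a Vapnik–Chervonenkis (VC) inequality. For every class $\mathcal A$ of sets, with shatter coefficient $S(\mathcal A,n)$,

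$$P\Big\{\sup_{A\in\mathcal A}|\bar\mu_n(A)-\mu(A)|>\epsilon\Big\}\le C\,S(\mathcal A,n)\,e^{-cn\epsilon^2}. \tag{2}$$

As with complete data, the estimator is built before the class is chosen. For unknown $p$ those authors substituted a kernel or a least-squares estimate and obtained weaker bounds. We ask whether some other construction can restore (2), and what is lost when none can.

By an *empirical measure* we mean any finite signed measure $\hat\mu$ computed from the data, possibly with randomization. This covers weighted samples, averages of imputed data sets, fitted models and posterior means. Put

$$\rho_n(\mathcal P,\mathcal A)=\inf_{\hat\mu}\ \sup_{\mu,\ p\in\mathcal P}\ \sup_{A\in\mathcal A}E|\hat\mu(A)-\mu(A)|,$$

and write $\rho_n(\mathcal P)$ when $\mathcal A$ consists of all Borel sets. The supremum over $A$ is outside the expectation. If some $\hat\mu$ satisfies (2) for all classes, then $\rho_n(\mathcal P)=O(n^{-1/2})$.

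Much is known about a single target. Robins et al. (2008, 2009) studied minimax rates for a mean under Hölder conditions. Wang and Shah (2024) obtained the root-$n$ rate for an $s$-sparse logistic mechanism with $s\log d=o(\sqrt n)$, without an outcome model. Gu, Yin, Cai and Fan (2026) showed that the stochastic error $r$ of a general nuisance class need only enter as $r^2$. These estimators are rebuilt for each target.

The wish for one object that serves all targets underlies multiple imputation (Rubin, 1996; Meng, 1994). Positive results include the series weights of Hirano, Imbens and Ridder (2003), the undersmoothed estimator of van der Laan, Benkeser and Cai (2022), and the kernel method of Cho et al. (2024). They are asymptotic at a fixed law and place conditions on the target. Bickel and Ritov (2003) found a conflict between optimal density estimation and plug-in estimation of all bounded linear functionals. In their setting the ordinary empirical measure still serves every functional. We know of no earlier lower bound that separates one measure from one functional under (1).

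Section 2 gives such bounds, together with estimators that attain them. The proofs are in Section 3.

**Remark 1.** We assume that suprema and selections are measurable, and that the least-squares minimum below is attained. The letters $c,C$ denote positive constants. They are universal, except in connection with Theorem 1, where they may depend on $(\alpha,m,d)$.

## 2. Main results

Our first model is the index model. For $1\le m\le d$, let $\mathcal P_{\rm ind}$ consist of the functions $g(\Theta y)$, where $\Theta\in[-1,1]^{m\times d}$ and $g:\mathbb R^m\to[1/4,1]$ lies in the unit Hölder ball of order $\alpha$. That is, the derivatives of $g$ of order less than $\alpha$ are bounded by one, and those of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one.

**Theorem 1.** *Fix $m\le d$ and $\alpha>m/2$. The following hold for large $n$.*

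*(i) For every fixed class $\mathcal A$ of finite VC dimension, $\rho_n(\mathcal P_{\rm ind},\mathcal A)=O(n^{-1/2})$.*

*(ii) If $d<2\alpha$, one empirical measure satisfies (2) for all classes $\mathcal A$. If $d=2\alpha$, then $\rho_n(\mathcal P_{\rm ind})\le Cn^{-1/2}\log n$.*

*(iii) If $2\alpha<d\le2\alpha+m$, then $\rho_n(\mathcal P_{\rm ind})\ge cn^{-2\alpha/(2\alpha+d)}$.*

*(iv) If $d>2\alpha+m$, then*

$$\rho_n(\mathcal P_{\rm ind})\asymp\Big(\frac{\sqrt{\log n}}{n}\Big)^{2\alpha/(4\alpha+m)}.$$

The exponents in (iii) and (iv) are less than $1/2$. Thus the existence of a root-$n$ empirical measure is decided by the ambient dimension $d$, while the condition for a given set involves only $m$. For example, take a single index with a Lipschitz link. Each set is estimable at rate $n^{-1/2}$, but for $d\ge4$ the best empirical measure has error of order $n^{-2/5}(\log n)^{1/5}$.

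Our second model is logistic. With $\sigma(t)=1/(1+e^{-t})$ and $1\le s\le d$, let

$$\mathcal P_{\log}=\{\sigma(\theta^Ty):\|\theta\|_1\le1,\ \|\theta\|_0\le s\},\qquad r_n^2=\min\Big\{\frac{s\log d}{n},\sqrt{\frac{\log d}{n}}\Big\}.$$

For scalar $Z$, let $\mathcal A_V$ be the class of sets $\{Z\in B\}$ with $B\subset\{1,\dots,V\}$. Its VC dimension is $V$.

**Theorem 2.** *Let $n$ be large and $n^4\le d\le e^n$.*

*(i) We have $\rho_n(\mathcal P_{\log})\asymp r_n$. This rate is attained by the least-squares estimator of Chenouri et al. (2009).*

*(ii) Let $2\le V\le n$. Every class $\mathcal A$ of VC dimension at most $V$ satisfies*

$$\rho_n(\mathcal P_{\log},\mathcal A)\le C\Big(\frac1{\sqrt n}+r_n^2+r_n\sqrt{\frac{V\log n}{n}}\Big).$$

*Conversely,*

$$\rho_n(\mathcal P_{\log},\mathcal A_V)\ge c\Big(\frac1{\sqrt n}+r_n^2+\frac{r_n}{\log^9n}\sqrt{\frac Vn}\Big).$$

The first two terms in (ii) are the familiar cost of one set. The third is the cost of additivity. When $r_n^2\le n^{-1/2}$, it shows that one estimated distribution of a categorical variable can be root-$n$ accurate for every event if and only if, up to logarithms, the variable has at most $r_n^{-2}$ levels.

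All our lower bounds use a scalar $Z$ and sets that depend on $Z$ alone. They rest on a reduction showing that every empirical measure yields comparably accurate weights that ignore $Z$. We then hide a perturbation of $p$ in one of many directions and ask for a set aligned with it.

For the constructions, suppose there are $3n$ observations, split into groups $I_0,I_1,I_2$ of size $n$. This affects only constants. Let $\hat p$ minimize $\sum_{i\in I_0}(\delta_i-q(Y_i))^2$ over $q\in\mathcal P$. Write

$$\hat p_i=\hat p(Y_i),\qquad \|f\|_{(j)}^2=\frac1n\sum_{i\in I_j}f(Y_i)^2,\qquad \mathcal F=\{t(q-q'):q,q'\in\mathcal P,\ 0\le t\le1\}.$$

The $R_i$ are independent random signs, and $|\cdot|$ is the Euclidean norm. We use two conditions.

**C1.** The number $r$ satisfies $r^2\ge n^{-1}\log n$ and, for all $y_1,\dots,y_n$,

$$E\sup\Big\{\Big|\frac1n\sum_iR_if(y_i)\Big|:f\in\mathcal F,\ \frac1n\sum_if(y_i)^2\le r^2\Big\}\le r^2 .$$

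**C2.** There are maps $\Phi_1,\dots,\Phi_M$ from $[-1,1]^d$ to the unit ball of $\mathbb R^D$, and numbers $B\ge1$ and $\eta\ge0$, such that every $p\in\mathcal P$ satisfies $\|p-\beta^T\Phi_j\|_\infty\le\eta$ for some $j$ and some $|\beta|\le B$.

Condition C1 is the usual local Rademacher bound (Bartlett, Bousquet and Mendelson, 2005). Condition C2 says that $\mathcal P$ is close to a union of $M$ kernel models.

### 2.1. A kernel construction

Let $\lambda=2$ if $M=1$. Otherwise let

$$\lambda=2+\sqrt{D\log(Mn)}+\log(Mn)+r\sqrt n .$$

On $I_1$, form the vector $\boldsymbol\delta=(\delta_i)$, the Gram matrices $\mathbf K_j=(\Phi_j(Y_i)^T\Phi_j(Y_{i'}))_{i,i'}$, and

$$\mathbf H_j=\mathbf K_j(\mathbf K_j+\lambda \mathbf I)^{-1},\qquad \mathbf L_j=\mathbf I-(\mathbf I-\operatorname{diag}\mathbf H_j)^{-1}(\mathbf I-\mathbf H_j).$$

The entries of $\mathbf L_j\boldsymbol\delta$ are the leave-one-out ridge predictions. Let $\hat\jmath$ maximize

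$$Q_j=\boldsymbol\delta^T\mathbf H_j\boldsymbol\delta-\sum_{i\in I_1}(\mathbf H_j)_{ii}(\delta_i-\hat p_i)^2,$$

and define

$$\hat\mu_n(A)=\frac1n\sum_{i\in I_1}\delta_i\Big(\frac2{\hat p_i}-\frac{(\mathbf L_{\hat\jmath}\boldsymbol\delta)_i}{\hat p_i^2}\Big)I\{X_i\in A\}. \tag{3}$$

The weight is a second-order correction in the spirit of Robins et al. (2008). It depends neither on $Z$ nor on $\mathcal A$.

**Theorem 3.** *Assume C1 and C2, and put $a_n=\eta+r^2+B\sqrt{\lambda/n}$. For every class $\mathcal A$ and every $\epsilon>0$,*

$$P\Big\{\sup_{A\in\mathcal A}|\hat\mu_n(A)-\mu(A)|>Ca_n+\epsilon\Big\}\le C\,S(\mathcal A,n)e^{-cn\epsilon^2}+\frac Cn I\{M>1\}.$$

The estimation error $r$ enters only through $r^2$ and $\lambda$. The term $(D\log(Mn))^{1/4}n^{-1/2}$ in $a_n$ is the cost of finding the right model. This explains why the rate in Theorem 1(iv) has the form of a nonparametric testing rate (Ingster and Suslina, 2003).

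### 2.2. Least squares, with and without a target class

The least-squares measure of Chenouri et al. (2009) is

$$\breve\mu_n(A)=\frac1n\sum_{i\in I_0}\frac{\delta_i}{\hat p_i}I\{X_i\in A\}.$$

If $\mathcal A$ is given in advance, its bias can be reduced. We adapt the auxiliary-sample matching of Wang and Shah (2024) so that it produces a measure.

Let $\mathcal Q=\{q\in\mathcal P:\|q-\hat p\|_{(1)}^2+\|q-\hat p\|_{(2)}^2\le C_0r^2\}$, where $C_0$ is a large universal constant. Put

$$f_{q,A}(y,z,\delta)=\delta\, I\{(y,z)\in A\}\,\frac{q(y)-\hat p(y)}{\hat p(y)^2}.$$

Using only $I_0$, $I_2$ and $(Y_i)_{i\in I_1}$, choose values $\tilde Z_i$ and $\tilde\delta_i\in\{0,1\}$, $i\in I_1$, that minimize to within $1/n$ the quantity

$$\Delta=\sup_{q\in\mathcal Q,\,A\in\mathcal A}\frac1n\Big|\sum_{i\in I_1}f_{q,A}(Y_i,\tilde Z_i,\tilde\delta_i)-\sum_{i\in I_2}f_{q,A}(Y_i,Z_i,\delta_i)\Big|.$$

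Then set

$$\tilde\mu_n(A)=\frac1n\sum_{i\in I_2}\frac{\delta_i}{\hat p_i}I\{X_i\in A\}+\frac1n\sum_{i\in I_1}\tilde\delta_i\frac{\hat p_i-\delta_i}{\hat p_i^2}I\{(Y_i,\tilde Z_i)\in A\}.$$

**Theorem 4.** *Assume C1. Then $E|\breve\mu_n(A)-\mu(A)|\le Cr$ for every Borel set $A$. If $\mathcal A$ has VC dimension at most $V$, where $1\le V\le n$, then*

$$\sup_{A\in\mathcal A}E|\tilde\mu_n(A)-\mu(A)|\le C\Big(\frac1{\sqrt n}+r^2+r\sqrt{\frac{V\log(2en/V)}n}\Big),$$

$$E\sup_{A\in\mathcal A}|\tilde\mu_n(A)-\mu(A)|\le C\big(\sqrt{V/n}+r^2\big).$$

### 2.3. An application to classification

Let $W\in\{0,1\}$ be a label with $P\{\delta=1\mid X,W\}=p(Y)$, and regard $W$ as a further coordinate of $Z$. Take a class of classifiers $\Psi$ of VC dimension $V\le n$. Its error sets $\{\Psi(X)\ne W\}$ have the same dimension. Build $\tilde\mu_n$ for these sets and minimize $\tilde\mu_n\{\Psi(X)\neq W\}$.

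The excess risk is at most twice the uniform deviation, so by Theorem 4 its expectation is at most $C(\sqrt{V/n}+r^2)$. In the index model of Theorem 1, $r^2=o(n^{-1/2})$. The complete-data rate is therefore attained in every dimension $d$.

The situation is different for a test set that is weighted or imputed once, and then used to score classifiers submitted later. With $W\equiv0$, every set $\{Z\in B\}$ is an error set. So when $d>2\alpha$, no such test set scores every classifier at the root-$n$ rate uniformly over the model.

**Remark 2.** The exact rate for $2\alpha\le d\le2\alpha+m$ and the logarithms in Theorem 2(ii) are left open. The measures $\hat\mu_n$ and $\tilde\mu_n$ may have negative weights, and we make no claim about their computational cost.

## 3. Proofs

Let $e_1,\dots,e_n$ be independent and centered, with $|e_i|\le1$. Besides Hoeffding's inequality, we use two concentration results.

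- If $\mathbf G$ has zero diagonal, then $|e^T\mathbf Ge|\le C(\|\mathbf G\|_F\sqrt x+\|\mathbf G\|_{\rm op}x)$ with probability at least $1-2e^{-x}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- A convex 1-Lipschitz function of $(e_i)$ exceeds its mean by more than $\sqrt{8x}$ with probability at most $e^{-x}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

For symmetrization, contraction, Dudley's entropy bound and the entropy of Hölder balls, see van der Vaart and Wellner (1996).

Assume C1. Since $\mathcal F$ is star-shaped, the expectation in C1 at any radius $u\ge r$ is at most $ur$. Fix points $y_i$ and 1-Lipschitz functions $F_i$ with $F_i(0)=0$. Symmetrization, contraction and the second concentration result show that, with probability at least $1-e^{-nt}$,

$$\sup\Big\{\Big|\frac1n\sum_ie_iF_i(f(y_i))\Big|:f\in\mathcal F,\ \frac1n\sum_if(y_i)^2\le u^2\Big\}\le Cu(r+\sqrt t). \tag{4}$$

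We begin with a standard consequence.

**Lemma 1.** *Under C1, $P\{\|\hat p-p\|_{(j)}^2>C(r^2+t)\}\le3e^{-nt}$ for $j=0,1,2$ and $t>0$.*

*Proof.* Let $u=C_1(r+\sqrt t)$ with $C_1$ large. The function $\hat f=\hat p-p$ satisfies $\|\hat f\|_{(0)}^2\le2n^{-1}\sum_{I_0}(\delta_i-p(Y_i))\hat f(Y_i)$. If $\|\hat f\|_{(0)}>u$, then (4), applied to $u\hat f/\|\hat f\|_{(0)}$, gives a contradiction. This settles $j=0$.

For $j=1,2$, pair the covariates of $I_0$ with those of $I_j$, and condition on the unordered pairs $\{y_i,y_i'\}$. This fixes $\|f\|_{(0)}^2+\|f\|_{(j)}^2$ for every $f$, while

$$\|f\|_{(j)}^2-\|f\|_{(0)}^2=\frac1n\sum_iR_i\{f(y_i)^2-f(y_i')^2\}.$$

Apply (4) twice with $F_i(x)=x^2/2$ on $[-1,1]$. With probability at least $1-2e^{-nt}$, the difference is at most $u^2/2$ whenever the sum is at most $u^2$. By scaling, $\|f\|_{(j)}^2\le\max(u^2,3\|f\|_{(0)}^2)$ for all $f\in\mathcal F$. □

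### Proof of Theorem 3

Condition on $I_0$ and on the full vectors $X_i$, $i\in I_1$. Put $\mathbf p=(p(Y_i))_{i\in I_1}$ and $e=\boldsymbol\delta-\mathbf p$. By (1), the $e_i$ are independent and centered.

We have $0\preceq\mathbf H_j\preceq \mathbf I$, $\mathbf H_j\preceq\mathbf K_j/\lambda$ and $\|\mathbf H_j\|_F^2\le D$. Hence $(\mathbf H_j)_{ii}\le1/\lambda\le1/2$. It follows that $\mathbf L_j$ has zero diagonal and operator norm at most 3. In particular the total variation of $\hat\mu_n$ is at most 56, so we may assume that $a_n$ and $\epsilon$ are bounded by a constant.

Let

$$b_j=\mathbf p^T(\mathbf I-\mathbf H_j)\mathbf p=\min_\beta\Big\{\sum_{i\in I_1}\big(p(Y_i)-\beta^T\Phi_j(Y_i)\big)^2+\lambda|\beta|^2\Big\}.$$

Then $|(\mathbf I-\mathbf L_j)\mathbf p|^2\le4b_j$. By C2, $\min_jb_j\le n\eta^2+\lambda B^2$.

*Selection.* Suppose $M>1$. Write $v_i=p(Y_i)-\hat p_i$, and let $\mathbf H_j^\circ$ be the off-diagonal part of $\mathbf H_j$. Expanding $Q_j$ gives

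$$Q_j-|\mathbf p|^2-2e^T\mathbf p=-b_j-2e^T(\mathbf I-\mathbf H_j)\mathbf p+e^T\mathbf H_j^\circ e-2\sum_i(\mathbf H_j)_{ii}v_ie_i-\sum_i(\mathbf H_j)_{ii}v_i^2 .$$

Put $x=\log(Mn)$. With probability at least $1-C/n$, the last four terms are bounded in absolute value, for all $j$, by

$$\tfrac12b_j+Cx,\qquad C(\sqrt{Dx}+x),\qquad C\sqrt{Dx},\qquad Cnr^2/\lambda .$$

The first and third bounds follow from Hoeffding's inequality, the second from Hanson–Wright, and the fourth from Lemma 1. By the choice of $\lambda$, on this event

$$b_{\hat\jmath}\le3\min_jb_j+C\lambda\le Cna_n^2 .$$

If $M=1$, then $b_{\hat\jmath}\le na_n^2$ always.

*Deviation.* Let $\bar\mu_n$ be computed on $I_1$, and let $\mathbf D_A=\operatorname{diag}(I\{X_i\in A\}/\hat p_i^2)$. We have

$$\frac2{\hat p}-\frac p{\hat p^2}=\frac1p-\frac{(p-\hat p)^2}{p\hat p^2},\qquad \mathbf L_j\boldsymbol\delta=\mathbf p-(\mathbf I-\mathbf L_j)\mathbf p+\mathbf L_je .$$

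Substituting in (3),

$$|\hat\mu_n(A)-\bar\mu_n(A)|\le64\|\hat p-p\|_{(1)}^2+32\sqrt{b_{\hat\jmath}/n}+\frac1n\max_j\big|(\mathbf p+e)^T\mathbf D_A\mathbf L_je\big| .$$

There are at most $M\,S(\mathcal A,n)$ different matrices $\mathbf D_A\mathbf L_j$. Each has zero diagonal, operator norm at most 48, and Frobenius norm at most $48\sqrt n$. Apply the inequalities of Hoeffding and Hanson–Wright with $x=cn\epsilon^2+\log M$, and recall that $\log M\le\lambda$. The last term then exceeds $Ca_n+\epsilon/3$ with probability at most $4S(\mathcal A,n)e^{-cn\epsilon^2}$.

By Lemma 1, the first term exceeds $Cr^2+\epsilon/3$ with probability at most $3e^{-cn\epsilon}$. Since $\epsilon$ is bounded, (2) completes the proof. □

### Proof of Theorem 4

With $\bar\mu_n$ computed on $I_0$, we have $|\breve\mu_n(A)-\bar\mu_n(A)|\le16\|\hat p-p\|_{(0)}$. The first claim follows from Lemma 1.

Now compute $\bar\mu_n$ on $I_2$. By Lemma 1, $P\{p\notin\mathcal Q\}\le6/n$. This event contributes at most $C/n$, because $\tilde\mu_n$ is bounded. Suppose $p\in\mathcal Q$. The identity

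$$\frac1{\hat p}=\frac1p+\frac{p-\hat p}{\hat p^2}-\frac{(p-\hat p)^2}{p\hat p^2}$$

gives, for $A\in\mathcal A$,

$$|\tilde\mu_n(A)-\bar\mu_n(A)|\le\Delta+64\|\hat p-p\|^2_{(2)}+\Big|\frac1n\sum_{i\in I_1}\tilde\delta_i\frac{p(Y_i)-\delta_i}{\hat p_i^2}I\{(Y_i,\tilde Z_i)\in A\}\Big|.$$

Given $I_0$, $I_2$ and $(Y_i)_{i\in I_1}$, the last sum has independent, centered and bounded terms. So the last term has expectation at most $C/\sqrt n$ for each $A$. By Dudley's bound, its supremum over $\mathcal A$ has expectation at most $C\sqrt{V/n}$. The same two bounds hold for $|\bar\mu_n(A)-\mu(A)|$.

It remains to bound $\Delta$. It is at most $1/n$ plus its value at the true $(Z_i,\delta_i)_{i\in I_1}$. Pair the observations of $I_1$ with those of $I_2$, and condition on $I_0$ and on the unordered pairs. This fixes $\mathcal Q$ and leaves at most $S(\mathcal A,2n)\le(2en/V)^V$ traces of $\mathcal A$. For each trace, the expression splits into two sums of the form (4), with random signs, linear $F_i$ and $u=\sqrt{C_0}\,r$. A union bound and integration give

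$$E\Delta\le Cr\Big(r+\sqrt{V\log(2en/V)/n}\Big).$$

This proves the second claim. The third follows because

$$r\sqrt{V\log(2en/V)/n}\le r^2+V\log(2en/V)/n\le r^2+C\sqrt{V/n}.\qquad\square$$

To prove the lower bounds we need a reduction from measures to weights. Attach to each observation a label $U\in\{1,\dots,N\}$. Let $\nu$ be the law of $(U,Y)$, let $\pi_u=P\{U=u\}$, and let $P\{\delta=1\mid U,Y\}=p(Y)$. Write $\mathcal O=(U_i,Y_i,\delta_i)_{i\le n}$. Call a label *seen* if it belongs to an observation with $\delta_i=1$.

**Lemma 2.** *Let $G\le N$ and $\rho=\rho_n(\mathcal P,\mathcal A_{2G})$. Put $\kappa=1$ if $G=N$, and $\kappa=\sqrt{2\lceil N/G\rceil\log(2G)}$ otherwise.*

*Let $(\nu,p,\varphi)$ be random, with $p\in\mathcal P$, $\varphi\in[-\Lambda,\Lambda]^N$ and $|\pi|\le\pi_0$. Given these, draw $\mathcal O$ from $(\nu,p)$. For a $\sigma$-field $\mathcal G\supset\sigma(\mathcal O)$, set*

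$$a=E[\pi^T\varphi\mid\mathcal G],\qquad \xi_u=E[\varphi_u\mid\mathcal G]\,I\{u\text{ is seen}\}.$$

*If $P\{a\ge a_0\}\ge3/4$ and $P\{|\xi|\le x\}\ge3/4$, then*

$$a_0\le15\kappa\rho(\Lambda+x)+x\pi_0 .$$

*Proof.* Take $\hat\mu$ with risk at most $\rho'$, where $\rho'>\rho$. Include its independent random seed in $\mathcal O$ and $\mathcal G$. Fix a map $b:\{1,\dots,N\}\to\{1,\dots,G\}$ whose fibers have size at most $\lceil N/G\rceil$.

For $\varepsilon\in\{\pm1\}^N$, define $Z=2b(U)-I\{\varepsilon_U=1\}$. For every fixed $(\nu,p,\varepsilon)$ this model satisfies (1), and the law of $\mathcal O$ does not depend on $\varepsilon$. Let

$$\hat\chi_j=\hat\mu\{Z=2j-1\}-\hat\mu\{Z=2j\},\qquad \chi_j=\sum_{b(u)=j}\pi_u\varepsilon_u .$$

For every $t\in\mathbb R^G$,

$$E|t^T(\hat\chi-\chi)|\le2\rho'\|t\|_\infty. \tag{5}$$

Indeed, for a sign vector $t$ the expression is the difference of the errors at two sets of $\mathcal A_{2G}$. The general case follows by convexity.

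Define weights, which are functions of $\mathcal O$ alone, by

$$w_u=2^{-N}\sum_\varepsilon\varepsilon_u\,\hat\chi_{b(u)}(\mathcal O,\varepsilon).$$

If $u$ is not seen, the data do not depend on $\varepsilon_u$, so $w_u=0$.

For fixed $\phi\in\mathbb R^N$, put $t_j(\varepsilon)=\sum_{b(u)=j}\phi_u\varepsilon_u$. Then

$$\phi^T(w-\pi)=2^{-N}\sum_\varepsilon t(\varepsilon)^T(\hat\chi-\chi).$$

The average of $\|t(\varepsilon)\|_\infty$ is at most $\kappa\|\phi\|_\infty$. This is immediate if $G=N$, and is the sub-Gaussian maximal inequality otherwise. So (5) gives

$$E|\phi^T(w-\pi)|\le2\kappa\rho'\|\phi\|_\infty. \tag{6}$$

Averaging (6) over sign vectors $\phi$ and using Khintchine's inequality, we get $E|w-\pi|\le3\kappa\rho'$. Applying (6) given $(\nu,p,\varphi)$ and then conditioning on $\mathcal G$, we get $E|\xi^Tw-a|\le2\kappa\rho'\Lambda$.

By Markov's inequality, the events $|w-\pi|\le15\kappa\rho'$ and $|\xi^Tw-a|\le10\kappa\rho'\Lambda$ each have probability at least $4/5$. They therefore have a common point with $\{a\ge a_0\}$ and $\{|\xi|\le x\}$. At that point

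$$a_0\le10\kappa\rho'\Lambda+x(15\kappa\rho'+\pi_0).$$

Let $\rho'\downarrow\rho$. □

### Proof of Theorem 1

*Upper bounds.* The sup-norm entropy of $\mathcal P_{\rm ind}$, and hence of $\mathcal F$, is at most $C\epsilon^{-m/\alpha}$. Since $\alpha>m/2$, Dudley's bound gives C1 with $r=Cn^{-\alpha/(2\alpha+m)}$. Thus $r^2=o(n^{-1/2})$, and (i) follows from Theorem 4.

To verify C2, divide $[-d,d]^m$ dyadically. Let $g_l$ be the piecewise Taylor polynomial of $g$ on the cubes of level $l$, with $g_{-1}=0$. Then $\|g-g_l\|_\infty\le C2^{-l\alpha}$. So on each cube of level $l$, the coefficients of $g_l-g_{l-1}$ in the monomials rescaled to that cube are $O(2^{-l\alpha})$.

Fix $0<\gamma<\alpha-m/2$. Let $\Phi$ list these monomials for $l\le J$, each restricted to its cube and multiplied by $c2^{-\gamma l}$. Then $|\Phi|\le1$, $D\asymp2^{Jm}$, and $g_J=\beta^T\Phi$ with

$$|\beta|^2\le C\sum_l2^{l(m-2\alpha+2\gamma)}\le C .$$

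If $d<2\alpha$, apply this construction in dimension $d$ to $y\mapsto g(\Theta y)$, with $J\asymp\log n$ chosen so that $\eta\le n^{-1/2}$. Then $M=1$ and $a_n\le Cn^{-1/2}$. After adjusting constants, Theorem 3 becomes (2). If $d=2\alpha$, use the multiplier $c(J+1)^{-1/2}$ at every level, which gives $B\le C\log n$. This proves (ii).

For (iv), take $\Phi_j(y)=\Phi(\Theta_jy)$, where $\Theta_j$ runs over a grid of mesh $1/n$. The grid adds at most $Cn^{-1/2}$ to $\eta$, and $\log M\le C\log n$. Choose $2^J\asymp(n^2/\log n)^{1/(4\alpha+m)}$. Then $nr^2\le CD$, and

$$\lambda/n\asymp\sqrt{D\log n}\,/n\asymp2^{-2J\alpha}.$$

So $a_n\le C2^{-J\alpha}$, which is the stated rate. Integrating Theorem 3 for a single set gives the upper bound.

*Lower bounds.* Now $d>2\alpha>m$. Let $Y$ be uniform on $[0,1]^d$, and write $y=(y',y'')$ with $y'\in[0,1]^m$.

Let $\psi\not\equiv0$ be the $d$-th derivative, in the first coordinate, of a smooth function with compact support in $(0,1)^m$. Scale it so that $|\psi|\le1$. Its Fourier transform $\hat\psi$ decreases rapidly and is $O(|\omega|^d)$ at the origin.

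For an integer $k$, let $F$ be the 1-periodic function that equals $\sum_jR_j\psi(kx-j)$ on $[0,1]^m$, where $j\in\{0,\dots,k-1\}^m$. Let $T$ be uniform on $[0,1]^{m\times(d-m)}$ and $\zeta$ uniform on $[0,1]^m$, with $T$, $\zeta$ and the signs independent. Put

$$h(y)=F(y'+Ty''+\zeta),\qquad p=\frac{1+\tau h}2,\qquad \phi=-\frac{h}{2(1+\tau h)},\qquad \tau=c_1k^{-\alpha}.$$

For small $c_1$ we have $p\in\mathcal P_{\rm ind}$ and $|\phi|\le1$. Since $\int h=0$ and $\int h^2=\int\psi^2$,

$$\int\phi=\int\frac{\tau h^2}{2(1+\tau h)}\ge c\tau .$$

Let $U$ be the cell containing $Y$ in a regular grid of $N$ cells, and let $\varphi_u$ be the average of $\phi$ over cell $u$. We apply Lemma 2 with $G=N$, $\Lambda=1$ and $\mathcal G=\sigma(\mathcal O)$. Then $a\ge c\tau$ always, and $\pi_0=N^{-1/2}$. For fixed $k$ the functions $\phi$ are uniformly Lipschitz. So for large $N$ we have $|\xi|\le1+\Xi$, where

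$$\Xi^2=\sum_i\delta_i\,E[\phi(Y_i)\mid\mathcal O]^2 .$$

Let $P_0$ be the law with $p\equiv1/2$. The likelihood ratio with respect to $P_0$ is $\ell_h=\prod_i\{1+\tau(2\delta_i-1)h(Y_i)\}$. Let $h'$ be an independent copy of $h$, and put $\Gamma=\int hh'$. Bayes' formula and Jensen's inequality give

$$E\,\Xi=E_0\Big(\sum_i\delta_i\big(E_h[\ell_h\phi(Y_i)]\big)^2\Big)^{1/2}\le\Big(\frac n8E\big[\Gamma(1+\tau^2\Gamma)^{n-1}\big]\Big)^{1/2}.$$

Since $E\Gamma=0$, the mean value theorem yields

$$(E\,\Xi)^2\le n^2\tau^2E\big[\Gamma^2e^{n\tau^2|\Gamma|}\big]. \tag{7}$$

Condition on $(T,\zeta,T',\zeta')$. Then $\Gamma=R^T\mathbf GR'$ for a square matrix $\mathbf G$ of order $k^m$. The bumps making up $h$ are orthogonal and have squared norm at most $k^{-m}$, and likewise for $h'$. Hence the singular values $s_j$ of $\mathbf G$ are at most $k^{-m}$. Comparison with Gaussian vectors gives, conditionally, $E\Gamma^4\le9(E\Gamma^2)^2$ and

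$$Ee^{t\Gamma}\le\prod_j(1-t^2s_j^2)^{-1/2}\le e^{t^2/k^m}\qquad(|t|\le k^m/2).$$

Apply the Cauchy–Schwarz inequality conditionally, and then remove the conditioning. If $4n\tau^2\le k^m$, we obtain

$$E\big[\Gamma^2e^{n\tau^2|\Gamma|}\big]\le5\,e^{2n^2\tau^4/k^m}E\Gamma^2. \tag{8}$$

We next show that $E\Gamma^2\le Ck^{-d}$. The Fourier coefficients $c_\omega$ of $F$ satisfy $c_0=0$ and $E|c_\omega|^2=k^{-m}|\hat\psi(\omega/k)|^2$. Let $\mathrm e(v)=\int_0^1e^{2\pi ivt}dt$, and let $T_l$ be the columns of $T$. Then

$$\Gamma=\sum_{\omega\in\mathbb Z^m}c_\omega\overline{c'_\omega}\,e^{2\pi i\omega^T(\zeta-\zeta')}\prod_{l=1}^{d-m}\mathrm e\big(\omega^T(T_l-T_l')\big).$$

The uniform shift $\zeta$ makes these terms orthogonal. For $\omega\neq0$, the variables $\omega^T(T_l-T_l')$ are independent and have densities bounded by $1/\|\omega\|_\infty$. Also $\int_{\mathbb R}|\mathrm e|^2=1$. Therefore

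$$E\Gamma^2\le k^{-d}\cdot k^{-m}\sum_{\omega\ne0}|\hat\psi(\omega/k)|^4\,\|\omega/k\|_\infty^{m-d}\le Ck^{-d}. \tag{9}$$

The last step holds because the sum is a Riemann sum of a bounded, rapidly decreasing function.

Use Lemma 2 with $x=1+4E\,\Xi$, and let $N\to\infty$. By (7)–(9),

$$\rho_n(\mathcal P_{\rm ind})\ge\frac{c\tau}{1+n\tau k^{-d/2}\exp(n^2\tau^4/k^m)}. \tag{10}$$

If $d\le2\alpha+m$, take $k=\lceil n^{2/(2\alpha+d)}\rceil$. Then $n\tau k^{-d/2}\le1$ and $n^2\tau^4/k^m\le1$.

If $d>2\alpha+m$, take $k=\lceil(n^2/\log n)^{1/(4\alpha+m)}\rceil$. Then $nk^{-\alpha-d/2}\le n^{-\gamma'}$ for some $\gamma'>0$, and the exponential is at most $n^{c_1^4}$. Choose $c_1$ with $c_1^4\le\gamma'$.

In both cases $4n\tau^2\le k^m$ for large $n$, and the denominator in (10) is bounded. This proves (iii) and the lower bound in (iv). □

### Proof of Theorem 2

*Upper bounds.* The class $\mathcal F$ has sup-norm covering numbers at most $(Cd/\epsilon)^{2s+1}$. Since $d\ge n$, Dudley's bound gives C1 with $r^2=Cs\log d/n$. By contraction, the unlocalized Rademacher average of $\mathcal F$ is at most $C\sqrt{\log d/n}$, so C1 also holds with this value of $r^2$. Thus C1 holds with $r=Cr_n$, and Theorem 4 gives both upper bounds.

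*A family of mechanisms.* Let $L\ge1$ be an integer to be chosen, and put

$$k=\min\{s,\lfloor\sqrt{n/\log d}\rfloor\},\qquad \tau^2=\frac{k\log d}{8nL}.$$

Then $\tau\asymp r_n/\sqrt L$ and $Lk\tau^2\le1/8$. Form $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates, and let $J$ pick one coordinate uniformly from each block. Set

$$T_J(y)=k^{-1/2}\sum_{j\in J}y_j,\qquad p_J=\sigma(\tau T_J)\in\mathcal P_{\log},\qquad \psi_J=-\frac{\operatorname{sign}T_J}{4p_J}.$$

We have $|\psi_J|\le1$. For $y$ uniform on $\{\pm1\}^d$,

$$E\psi_J(y)=\tfrac14E\sinh(\tau|T_J|)\ge\tau/6 .$$

Let $J'$ be an independent copy of $J$. The overlap $H=|J\cap J'|$ is binomial with parameters $k$ and $1/\lfloor d/k\rfloor$. Since $k^2\le n$ and $d\ge n^4$,

$$E\big[d^{H/4}I\{H\ge1\}\big]\le(1+2kd^{-3/4})^k-1\le4n^{-2}. \tag{11}$$

Draw $y^{1},\dots,y^{N}$ independently and uniformly from $\{\pm1\}^d$, independently of $J$. Put $Y=y^U$, where the labels are independent of $(J,y^1,\dots,y^N)$. Let $\mathcal G=\sigma(\mathcal O,y^1,\dots,y^N)$. Define $\zeta_u=E[\psi_J(y^u)\mid\mathcal G]$ if $u$ is sampled exactly once and is seen, and $\zeta_u=0$ otherwise. We claim that

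$$E\big[\,|\zeta|\ \big|\ U_1,\dots,U_n\big]\le2n^{-1/2}\quad\text{if no label is sampled more than }L\text{ times.} \tag{12}$$

*Proof of (12).* Fix the labels, and let $n_u$ be the multiplicity of $u$. Let $\ell_u(t)$ be the probability of the $n_u$ indicators at $u$ when $T_J(y^u)=t$. Let $\bar\ell_u$ be its average over $y^u$. Let $P_0$ be the law under which all the $y^u$ and all the groups of indicators are independent, with their original marginal laws. Given $J$, the likelihood ratio is $\ell_J=\prod_u\ell_u(T_J(y^u))/\bar\ell_u$.

Write $\delta^u$ for the indicator at a label with $n_u=1$. As in the previous proof,

$$(E|\zeta|)^2\le\sum_{u:\,n_u=1}E_{J,J'}E_0\big[\delta^u\,\ell_J\ell_{J'}\,\psi_J(y^u)\psi_{J'}(y^u)\big].$$

The inner expectation factors over labels. The factor at $u$ is $\frac18E[\operatorname{sign}T_J\operatorname{sign}T_{J'}]$. It vanishes if $H=0$, and its absolute value is always at most one.

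For another label $v$, write $(T_J,T_{J'})=(T_0+T_1,T_0+T_1')$, where $T_0$ comes from the $H$ shared coordinates. Let $T_0'$ be an independent copy of $T_0$. The factor at $v$ is nonnegative. With sums taken over the possible indicator vectors, it equals

$$\sum\frac{E_{T_0}\big(E_{T_1}\ell_v(T_0+T_1)\big)^2}{\bar\ell_v}\le E\sum\frac{\ell_v(T_0+T_1)^2}{\ell_v(T_0'+T_1)}\le E\,e^{n_v\tau^2(T_0-T_0')^2/3}\le e^{2n_v\tau^2H/k}.$$

The first inequality is the joint convexity of $x^2/y$. The second is the Bernoulli $\chi^2$ formula, with $\sigma'\le1/4$ and $p(1-p)\ge3/16$. The third holds because $T_0-T_0'$ is sub-Gaussian with variance proxy $2H/k\le2$, and $n_v\tau^2\le1/8$.

The product of these factors is at most $e^{2n\tau^2H/k}\le d^{H/4}$. Now (11) gives (12).

*Lower bound in (i).* Take $L=1$ and $G=N=n^3$. Let $U$ be uniform, and put $\varphi_u=\psi_J(y^u)$. With probability at least $1-1/n$ no label is repeated, and then $\xi=\zeta$. So by (12), $P\{|\xi|\le10n^{-1/2}\}\ge3/4$.

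The variable $\pi^T\varphi$ has mean at least $\tau/6$ and variance at most $1/N$. The same is true of its conditional expectation $a$. Hence $P\{a\ge\tau/12\}\ge3/4$. Lemma 2 gives $\rho_n(\mathcal P_{\log})\ge c\tau\ge cr_n$.

*The third term in (ii).* To keep $\kappa$ small we need $N$ close to $n$, and then labels repeat. We remove the effect of the repetitions by moment matching, a device used for discrete covariates by Zeng et al. (2024).

Take $L=\lceil\log n\rceil$, so that $\tau^2\ge1/(4n)$. Let $P_j$ be the Legendre polynomials on $[0,1]$, for which $|P_j|\le1$ and $|P_j'(0)|=j(j+1)$. The polynomial $\omega=\sum_{j\le L}(2j+1)P_j'(0)P_j$ satisfies

$$|\omega|\le\Lambda:=(L+1)^4,\qquad \int_0^1\omega(t)q(t)\,dt=q'(0)\quad\text{for all polynomials }q\text{ with }\deg q\le L. \tag{13}$$

Let $N=2N_0$, where $N_0=\lceil C_2n\Lambda^2\rceil$ and $C_2$ is large. Let $t_1,\dots,t_{N_0}$ be independent and uniform on $[0,1]$, independently of $J$ and the $y^u$. Put

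$$\pi_{2v-1}=\frac{t_v}{N_0},\qquad\pi_{2v}=\frac{1-t_v}{N_0},\qquad\varphi_{2v-1}=\omega(t_v)\psi_J(y^{2v-1}),\qquad\varphi_{2v}=0 .$$

By (13), $\pi^T\varphi$ has mean at least $\tau/6$ and variance at most $\Lambda^2/N_0\le4\tau^2/C_2$. So $P\{a\ge\tau/12\}\ge3/4$.

With probability at least $1-n(n/N_0)^L\ge1-1/n$, each pair $\{2v-1,2v\}$ is sampled at most $L$ times. Work on this event. Given $\mathcal G$, the variable $t_v$ is independent of $J$, and its density is proportional to $t^{n_{2v-1}}(1-t)^{n_{2v}}$. By (13), $E[\omega(t_v)\mid\mathcal G]=0$ whenever $n_{2v-1}\ge2$. Hence $|\xi|\le\Lambda|\zeta|$.

By (12), we may take $x=10\Lambda n^{-1/2}$ in Lemma 2. With $\pi_0=N_0^{-1/2}$ we have $x\pi_0=O(1/n)=o(\tau)$. For $G=\lfloor V/2\rfloor$ we have $\kappa\le C\Lambda\sqrt{(n/V)\log n}$. Therefore

$$\rho_n(\mathcal P_{\log},\mathcal A_V)\ge\frac{c\tau}{\kappa\Lambda}\ge\frac{c\,r_n}{\log^9n}\sqrt{\frac Vn}.$$

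*The other two terms.* These concern the single set $\{Z=1\}$, with $Z\in\{1,2\}$. The term $n^{-1/2}$ is the Bernoulli bound with $p\equiv1/2$.

The term $r_n^2$ follows from a standard mixture argument (Robins et al., 2009; Cai and Guo, 2017). Take $L=1$, and let $Y$ be uniform on $\{\pm1\}^d$. Under the null, $p\equiv1/2$ and $P\{Z=1\mid Y\}=1/2$. Under alternative $J$, $p=p_J$ and $P\{Z=1\mid Y\}=1/(4p_J)$, so that

$$\mu\{Z=1\}=\tfrac14\{1+E\cosh(\tau T_J)\}\ge\tfrac12+\tau^2/8 .$$

Put $v_J=2p_J-1$. For one observation, the likelihood ratios of $J$ and $J'$ have inner product $1+\frac32Ev_Jv_{J'}$ under the null. Since $v_J$ is centered and $\tau/2$-Lipschitz in $T_J$,

$$Ev_Jv_{J'}=\operatorname{Var}E[v_J\mid T_0]\le\tau^2H/(4k).$$

By (11), the $\chi^2$ divergence of the mixture from the null is at most $4n^{-2}$. Le Cam's two-point bound gives risk at least $c\tau^2\ge cr_n^2$. □

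## References

Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.*, 33:1497–1537.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 31:1033–1053.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45:615–646.

Chenouri, S., Mojirsheibani, M., and Montazeri, Z. (2009). Empirical measures for incomplete data with applications. *Electron. J. Stat.*, 3:1021–1038.

Cho, B., Mukhin, Y., Gan, K., and Malenica, I. (2024). Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. *Proc. 41st ICML*. arXiv:2306.08598.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

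Hirano, K., Imbens, G. W., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*, 71:1161–1189.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.*, 9:538–558.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*, 3:1305–1321.

Rubin, D. B. (1996). Multiple imputation after 18+ years. *J. Amer. Statist. Assoc.*, 91:473–489.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, no. 82.

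van der Laan, M. J., Benkeser, D., and Cai, W. (2022). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. *Int. J. Biostat.* doi:10.1515/ijb-2019-0092.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.*, 52. arXiv:2011.08661.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
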